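# One-Class Semi-Supervised Learning: No Kernel Stably Detects Every Linearly Separable Class by its Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linearly separable class is determined by its exact mean and the distribution of the unlabeled data. We ask whether the unlabeled data can always be used to choose a kernel in which an approximate mean is enough. The answer is no. We construct a set in $\{0,1\}^n$ on which, for every kernel, two disjoint linearly separable classes of probability at least $\exp(-O(\log^4 n))$ have means within $\exp(-n^{\Omega(1)})$ standard deviations of each other. For classes of probability at least $1/n$, no quasi-polynomial accuracy suffices. As a consequence, learning halfspaces by non-adaptive statistical queries, or by one round of locally private messages, has super-quasi-polynomial complexity even when the unlabeled distribution is known exactly.

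## 1 Introduction

In one-class semi-supervised learning, a class has to be found in a large unlabeled set from a few of its members. Bauman and Bauman [1] use the fact that a linearly separable class is the most probable set with its mean, and recover the class by linear programming. Because the mean is estimated, they relax the constraints by a small tolerance. They also apply the method in the feature space of a kernel.

The learner in this setting holds all the unlabeled data before any mean is computed, so the kernel can be tailored to those data. One could whiten the data, add monomials, or add features for every cluster and scale. *Is there always a kernel, chosen from the unlabeled data, in which a mean of moderate accuracy detects every linearly separable class that is not too small?*

The contributions of this paper are as follows.

- We construct two disjoint, fairly dense sets that are defined by bounded-degree equations and have exponentially close marginals on every small set of variables (Theorem 1).
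- We deduce that, on one fixed unlabeled set, every kernel needs accuracy $\exp(-n^{\Omega(1)})$ to detect classes of probability $\exp(-O(\log^4 n))$ with precision above $1/2$ (Theorem 2 and Corollary 1).
- We derive lower bounds of the same order for non-adaptive statistical queries, and for one-round protocols with privacy or communication constraints, under a known distribution (Corollaries 2 and 3).

## 2 Related work

The first line of related work concerns recovering a halfspace from its first moments. Uniqueness goes back to Chow [2], and the largest probability of a fuzzy set with a given mean is the zonoid depth of Koshevoy and Mosler [3]. For the uniform distribution on the cube, De, Diakonikolas, Feldman and Servedio [4], improving on Goldberg [5], showed that accuracy $\alpha^{O(\log^2(1/\alpha))}$ determines a halfspace up to error $\alpha$. Our result rules out any such quasi-polynomial bound for general distributions, even if it may depend quasi-polynomially on the dimension and the features are chosen freely.

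The second line concerns learning without interaction. Kasiviswanathan et al. [6] separated adaptive from non-adaptive statistical queries under a fixed distribution, using a class built from parities. Daniely and Feldman [7] and Dagan and Feldman [8] proved exponential lower bounds for halfspaces. In both, the queries that involve labels must be chosen without knowing the distribution. Knowing it helps: halfspaces with inverse-polynomial margin then become learnable non-adaptively [7], and Su, Xu and Wang [9] give algorithms that use public unlabeled data from structured distributions.

Our lower bound lets every query depend on the distribution. The two classes to be confused must therefore be dense subsets of one common set, and their points cannot be weighted at will.

We borrow several tools. Matching moments on the level sets of a linear form with geometric weights comes from Goldmann, Håstad and Razborov [10] and Sherstov [11]. Theorem 1 is an approximate form of bounded indistinguishability [12]. Lemma 4 uses standard arithmetization, in the spirit of randomizing polynomials [13]. Lemma 5 is Sherstov's pattern matrix calculation [14] over $\mathbb F_p$. The main new step is Lemma 3, in which each level squares the accuracy at only a polynomial cost in probability.

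## 3 Lower Bound

Let $X\subseteq\{0,1\}^n$ be the unlabeled set, with the uniform distribution $P$. A class $A\subseteq X$ is *linearly separable* if it is the intersection of $X$ with an open halfspace. A kernel is given by a map $\Phi$ from $X$ to a Hilbert space. We write
$$\mu(A)=\mathbb E[\Phi(x)\mid x\in A],\qquad \operatorname{Var}(A)=\mathbb E\big[\|\Phi(x)-\mu(A)\|^2\mid x\in A\big].$$

Throughout, $d$ is a sufficiently large power of two, $s=\log_2 d+1$, and $p$ is a prime in $[d^6,2d^6]$. Implicit constants are absolute. All *variables* are independent and uniform on $\mathbb F_p$. A *restriction* fixes the values of at most $d^2$ variables. We write $\varphi_Z(\theta)=\mathbb E e^{\mathrm i\theta Z}$.

Sections 3.1 and 3.2 construct two weighted level sets that no restriction can tell apart. Section 3.3 removes the weights, and Section 3.4 passes from restrictions to kernels.

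### 3.1 Counters and Phases

**Definition 1.** Let $\chi:\mathbb F_p\to\mathbb Z$ satisfy $\chi(\pm1)=\pm1$ and vanish elsewhere. A *counter* of integer width $\sigma\ge d^2$ is the sum of $\chi$ over $p\sigma^2$ variables.

Let $R$ be a power of $p$ with $p\le R\le p^d$. A *phase* of modulus $R$ is the integer sum of $2d^2$ numbers in $\{0,\dots,R-1\}$ whose base-$p$ digits are variables. Different counters and phases use disjoint variables.

**Lemma 1.** *Let $S$ be a counter of width $\sigma$. Under any restriction,*
$$|\varphi_S(\theta)|\le e^{-\sigma^2\theta^2/5}\quad(|\theta|\le\pi),\qquad \Pr(|S|>d\sigma)\le2^{-d}.$$
*With no restriction, $\Pr(S=k)\ge1/(9\sigma)$ for all integers $|k|\le\sigma/d$.*

*Proof.* Each free summand has characteristic function $1-\frac2p(1-\cos\theta)>0$. At least $p\sigma^2/2$ summands are free, and $1-\cos\theta\ge\theta^2/5$. This gives the first bound.

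The fixed summands contribute at most $d^2\le\sigma$ in absolute value. The sum of the free ones has mean zero and variance at most $2\sigma^2$. Bernstein's inequality bounds the tail by $2e^{-(d-1)^2/5}\le 2^{-d}$.

With no restriction, $\varphi_S>0$, so $0$ is the most probable value. Chebyshev's inequality gives $\Pr(|S|<2\sigma)\ge1/2$, hence $\Pr(S=0)\ge1/(8\sigma)$. Finally,
$$\Pr(S=0)-\Pr(S=k)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi_S(\theta)(1-\cos k\theta)\,d\theta=O(k^2/\sigma^3).\qquad\square$$

Fix a smooth even function $v:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $V(x)=\frac1{2\pi}\int v(\theta)e^{-\mathrm i\theta x}d\theta$. This is a real Schwartz function.

**Lemma 2.** *Let $a$ and $g$ be counters of widths $d^4$ and $d^2$, and let $U$ be a phase of modulus $R$. Under any restriction:*

*(a) For $x\in\mathbb Z$, $\Pr(a=x)=\mathbb E V(x-a)+O(2^{-d})$.*

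*(b) For integers $0<|t|\le d^3$ and $x\in R^{-1}\mathbb Z$,*
$$R\Pr(a+tU/R=x)=\mathbb E V(x-a-tU/R)+O(2^{-d}).$$

*(c) For all real $x$, $\mathbb E[(-1)^gV(x-a-gU/R)]=O(2^{-d})$.*

*Proof.* Part (a) follows from Fourier inversion and Lemma 1.

For (b), let $Z=a+tU/R$. By Fourier inversion, the error is at most $\frac1{2\pi}\int_{1\le|\theta|\le\pi R}|\varphi_Z|$. Since $R\le p^d$, it suffices to show $|\varphi_Z|\le e^{-d^2/5}$ on this range.

Write $\theta=2\pi k+\theta'$ with $|\theta'|\le\pi$. If $|\theta'|\ge d^{-3}$, the factor $\varphi_a$ gives the bound. Otherwise $0<|k|<R$, and $R\nmid kt$ because $p\nmid t$. Each summand of $U$ untouched by the restriction then contributes a factor of modulus
$$\frac{|\sin(\theta t/2)|}{R\,|\sin(\theta t/2R)|}\le\frac12 .$$
Indeed, the numerator is at most $|\theta't|/2\le1/2$, and $\theta t/2R$ is at distance at least $(\pi-\frac12)/R$ from $\pi\mathbb Z$. There are at least $d^2$ untouched summands.

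The expectation in (c) equals
$$\frac1{2\pi}\int v(\theta)e^{-\mathrm i\theta x}\varphi_a(\theta)\;\mathbb E_U\,\varphi_g(\pi+\theta U/R)\,d\theta .$$
For $d^{-3}\le|\theta|\le2$ we have $|\varphi_a(\theta)|\le2^{-d}$. For $|\theta|<d^{-3}$ we have $|\theta U/R|\le1$, so the factor $\varphi_g$ has modulus at most $2^{-d}$. $\square$

### 3.2 Two Level Sets with Close Marginals

Let $M=p^H$, where the integer $2\le H=O(\log^3d)$ will be chosen in Lemma 4. Put
$$R_i=p^{2^{i-1}}\ \ (1\le i\le s),\qquad B_i=p^{2^i-1},\quad \eta_i=\frac1{MB_i}\ \ (0\le i\le s).$$
Then $B_i=R_iB_{i-1}$ and $R_i\eta_{i-1}=p/M$.

Take counters $a_0,\dots,a_s$ of width $d^4$, counters $g_1,\dots,g_s$ of width $d^2$, a phase $U_0$ of modulus $M$, and phases $U_i$ of modulus $R_i$. Define
$$Z_0=a_0+\frac{U_0}M,\qquad Z_i=a_i+\frac{g_iU_i}{R_i},\qquad Y_i=\sum_{t=0}^iB_tZ_t,\qquad Y=Y_s .$$

We compare the level sets $Y=b/M$ for $b=\pm1$. On such a set $U_0\equiv b\pmod p$. The set contains the event that $g_i=a_i=0$ for all $i\ge1$, $U_0\equiv b\pmod M$, and $a_0=(b-U_0)/M$. By Lemma 1,
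$$\Pr(Y=b/M)\ge M^{-1}d^{-O(s)}=\exp(-O(\log^4d)).\tag{1}$$

We now slightly reweight the points with $g_i\neq0$, so that a shift of size $\eta_{i-1}$ at level $i-1$ looks like a shift of size $\eta_i$ at level $i$. Let $\bar g_i$ and $j_i$ be the residues of $g_i$ and $-g_iU_i$ modulo $p$, taken in $(-p/2,p/2)$. Set $\omega_i^b=1$ if $\bar g_i=0$ or $j_i=0$. Otherwise set
$$\omega_i^b=1-(-1)^{\bar g_i+j_i}\,\frac{bp/M}{j_i+b\eta_{i-1}}.\tag{2}$$
In all cases $\frac12\le\omega_i^b\le2$.

**Lemma 3.** *Under any restriction, the two numbers $\mathbb E\big[\mathbf 1[Y=b/M]\prod_{i=1}^s\omega_i^b\big]$, $b=\pm1$, differ by at most $d^{O(1)}2^{-d}$.*

*Proof.* For $k\in\mathbb Z$ put
$$W_i^b(k)=\mathbb E\Big[\mathbf 1[Y_i=b/M+B_ik]\prod_{t=1}^i\omega_t^b\Big].$$
We construct Schwartz functions $D_i$, independent of $b$ and with Fourier transforms supported in $[-2,2]$, for which
$$e_i=\sup_{k,b}\big|W_i^b(k)-D_i(k+b\eta_i)\big|$$
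is small. Take $D_0(x)=M^{-1}\mathbb E V(x-Z_0)$. Lemma 2(b) gives $e_0=O(2^{-d})$.

**One level.** Fix $i\ge1$, $b$ and $k$. Write $R=R_i$, $\eta=b\eta_{i-1}$ and $x_j=k-j/R$. The event $Y_i=b/M+B_ik$ is the disjoint union, over $j\in\mathbb Z$, of the events
$$Y_{i-1}=b/M+B_{i-1}j,\qquad Z_i=x_j.$$
By independence,
$$W_i^b(k)=\sum_jW_{i-1}^b(j)\,T(j),\qquad T(j)=\mathbb E\big[\omega_i^b\mathbf 1[Z_i=x_j]\big].$$
Define
$$Q_0(x)=\mathbb E\big[\mathbf 1[g_i=0]V(x-Z_i)\big],\qquad Q_1(x)=\mathbb E\big[\mathbf 1[g_i\ne0]V(x-Z_i)\big],$$
$$\gamma_j=\frac{(-1)^j\eta}{j+\eta},\qquad \tilde T(j)=\gamma_jQ_0(x_j)+\frac{Q_1(x_j)}R .$$
Here $\gamma_0=1$, and $|R\gamma_j|\le2p/M\le1$ for $j\neq0$.

We claim that $T(j)=\tilde T(j)+O(2^{-d})$ for $|j|<p/2$. For such $j$, the event $Z_i=x_j$ forces $j_i=j$. By Lemma 1, the values $|g_i|>d^3$ contribute $O(2^{-d})$ to every expectation involved.

If $j=0$, the weight is $1$, and the claim follows from Lemma 2(a,b). If $j\ne0$, then $x_j\notin\mathbb Z$, so $g_i=0$ contributes nothing to $T(j)$. For $0<|g_i|\le d^3$ the weight is $1-(-1)^{g_i}R\gamma_j$. Lemma 2(b) therefore gives
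$$T(j)=\frac{Q_1(x_j)}R-\gamma_j\,\mathbb E\big[(-1)^{g_i}\mathbf 1[g_i\ne0]V(x_j-Z_i)\big]+O(2^{-d}).$$
By Lemma 2(c), the last expectation is $-Q_0(x_j)+O(2^{-d})$. This proves the claim.

**Summing the errors.** Both $T$ and $\tilde T$ are $O(1)$, and $\sum_jW^b_{i-1}(j)\le2^i$. With probability $1-O(i2^{-d})$ we have $|Z_t|\le3d^5$ for all $t<i$. In that case $Y_{i-1}=b/M+B_{i-1}j$ implies $|j|\le7d^5<p/2$. Hence
$$\sum_{|j|>p/2}W^b_{i-1}(j)=O(i2^{i-d}).$$
Also $\sum_j|V(x-j/R)|=O(R)$ uniformly in $x$, so $\sum_j|\tilde T(j)|=O(1)$. Replacing first $T$ by $\tilde T$, and then $W_{i-1}^b$ by its approximation, we obtain
$$W_i^b(k)=\sum_jD_{i-1}(j+\eta)\tilde T(j)+O(e_{i-1}+i2^{i-d}).\tag{3}$$

**Evaluating the sum.** For $r=0,1$ let $f_r(x)=D_{i-1}(x+\eta)Q_r(k-x/R)$. These are Schwartz functions with Fourier transforms supported in $[-2-2/R,\,2+2/R]\subset(-\pi,\pi)$. The sampling formula $f(x)=\sum_jf(j)\frac{\sin\pi(x-j)}{\pi(x-j)}$ at $x=-\eta$, and Poisson summation, give
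$$\sum_j\gamma_jf_0(j)=\frac{\pi\eta}{\sin\pi\eta}\,f_0(-\eta),\qquad \sum_jf_1(j)=\int f_1 .$$
Since $\eta/R=b\eta_i$, the sum in (3) equals $D_i(k+b\eta_i)$, where
$$D_i(x)=\frac{\pi\eta}{\sin\pi\eta}\,D_{i-1}(0)\,Q_0(x)+\frac1R\int D_{i-1}(u)\,Q_1(x-u/R)\,du .\tag{4}$$
The factor $\pi\eta/\sin\pi\eta$ is even in $\eta$, so $D_i$ does not depend on $b$. It is again a Schwartz function with Fourier transform supported in $[-2,2]$.

Since $s=O(\log d)$, recurrence (3) gives $e_s\le d^{O(1)}2^{-d}$. By (4), both $\|D_i\|_\infty$ and $\|D_i'\|_\infty$ are $O(\|D_{i-1}\|_\infty)$, because $V$ and $V'$ are bounded and integrable. Thus $\|D_s'\|_\infty\le d^{O(1)}$. As $\eta_s\le p^{-d}$,
$$|W_s^{+1}(0)-W_s^{-1}(0)|\le2e_s+2\eta_s\|D_s'\|_\infty\le d^{O(1)}2^{-d}.\qquad\square$$

### 3.3 Removing the Weights

We realize each weight as a multiple of the probability that a polynomial vanishes. The same polynomial serves both values of $b$.

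**Lemma 4.** *For a suitable $H=O(\log^3d)$ and each $i$, there is a polynomial $F_i(x_1,x_2,x_3,h)$ over $\mathbb F_p$ of degree at most $4$, where $h$ has $d^{O(1)}$ coordinates, such that for $b=\pm1$ and all values of $\bar g_i$ and $j_i$,*
$$p\Pr_h\big(F_i(b,\bar g_i,j_i,h)=0\big)=\omega_i^b+O(2^{-d}).$$

*Proof.* The *density* of a system of equations is the probability that uniform values of its own variables satisfy it. A Boolean circuit gives a quadratic system whose solutions correspond bijectively to its accepted inputs: use $u^2=u$ for each input, $u=1-u'u''$ for each NAND gate, and $u=1$ for the output.

**Reciprocals.** Suppose the bits of an integer $1\le J<p/2$ are given. The $t$-th base-$p$ digit of $1/J$ is
$$q_t=\big\lfloor(p^t\bmod pJ)/J\big\rfloor.$$
By repeated squaring, a circuit of size $O(\log^3d)$ accepts exactly the pairs $(t,u)$ with $0\le t<d$ and $0\le u<q_t$. Let $H_1$ be the number of variables of its system, not counting the bits of $J$.

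For each bit $t_\beta$ of $t=\sum_\beta2^\beta t_\beta$, add $2^\beta$ new variables $z$ with equations $t_\beta z=0$. These hold with probability $p^{-t}$. The density is therefore $p^{-H_1}\rho$, where
$$\rho=\sum_{t<d}q_tp^{-t},\qquad 0\le 1/J-\rho\le p^{1-d}.$$
Further equations $z=0$ in new variables give a *reciprocal system* of density $p^{-e}\rho$, for any chosen integer $e\ge H_1$.

**The series.** Write $g=\bar g_i$, $j=j_i$ and $\eta=\eta_{i-1}$. For $g,j\ne0$, expanding (2) gives
$$\omega_i^b-1=\frac pM\sum_{k\ge0}(-1)^{o(k)}\frac{\eta^k}{|j|^{k+1}},\qquad (-1)^{o(k)}=(-1)^{g+j}(-b\operatorname{sgn}j)^{k+1},\tag{5}$$
with $o(k)\in\{0,1\}$.

The *main system* comes from a circuit of size $O(\log^3 d)$. Its inputs are the sign $b$, the signs and magnitudes of $g$ and $j$, and an integer $0\le k<d$. The circuit checks $0<|g|,|j|<p/2$ and computes the bit $o=o(k)$. Three more equations, of degree at most two, equate $b,g,j$ with $x_1,x_2,x_3$ modulo $p$. This system has exactly one solution for each $k$ if $g,j\ne0$, and none otherwise. Let $H_0$ be its number of own variables, and set $H=H_0+H_1+1$.

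Attach reciprocal systems that read $J=|j|$ from the main system and have disjoint own variables:

- one of density $p^{-H_1}\rho$;
- for each bit $k_\beta$ of $k$, another $2^\beta$ of density $\eta\rho$, with all their equations multiplied by $k_\beta$.

The latter exist because $\eta$ is a power of $1/p$ and $\eta\le p^{-H_1}$. Let $E_1,E_2,\dots$ be all the resulting equations. They have degree at most $3$. For $g,j\neq0$,
$$\mathbb E\big[(-1)^o\mathbf 1[\text{all }E_c=0]\big]=\frac pM\sum_{k<d}(-1)^{o(k)}\eta^k\rho^{k+1}=\omega_i^b-1+O(2^{-d}).\tag{6}$$
If $g=0$ or $j=0$, the expectation and $\omega_i^b-1$ both vanish.

**One polynomial.** With new variables $\lambda_c$ and $z$, put
$$F_i=\sum_c\lambda_cE_c+o+(1-o)(z^2-z).$$
If some $E_c\ne0$, then $F_i$ is uniform. Otherwise it vanishes with probability $(1+(-1)^o)/p$. The lemma follows from (6). $\square$

**Theorem 1.** *There are $m\le d^{O(1)}$ and disjoint sets $C^+,C^-\subseteq\mathbb F_p^m$ with the following properties.*

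1. *Each is the zero set of a nonnegative integer-valued function that is a sum of functions of at most $16$ variables.*
2. *Each has probability at least $\exp(-O(\log^4d))$.*
3. *After any $d$ or fewer variables are fixed, their conditional probabilities differ by at most $d^{O(1)}2^{-d}$.*

*Proof.* In $F_i$ substitute $x_1=U_0$, $x_2=g_i$ and $x_3=-g_iU_i$ modulo $p$. Replace each coordinate of $h$ by the sum of $d^2$ new variables, called its *shares*, using different shares for different $i$.

After expansion, each $F_i$ is a sum of $L=d^{O(1)}$ terms, each depending on at most $8$ variables. Represent each term in $\{0,\dots,p-1\}$, and let $G_i$ be their integer sum. Take new counters $S_1,\dots,S_s$ of width $d^2L$, and define
$$C^b=\{\,Y=b/M,\ \ G_i=pS_i\text{ for all }i\,\}.$$
These sets are disjoint and use $d^{O(1)}$ variables. The function $(MY-b)^2+\sum_i(G_i-pS_i)^2$ proves property 1.

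For property 2, fix the variables of $Y$ so that $Y=b/M$. By Lemma 4, the events $F_i=0$ each have probability at least $1/(3p)$, and they are independent. When they hold, $G_i/p$ is an integer in $[0,L]$, so $S_i=G_i/p$ with probability at least $1/(9d^2L)$. Together with (1), this proves property 2.

For property 3, fix at most $d$ variables. Fourier inversion for the $S_i$ gives
$$\Pr(C^b)=\mathbb E\Big[\mathbf 1[Y=b/M]\prod_i\mathbf 1[F_i=0]\cdot\Psi\Big],$$
$$\Psi=\frac1{(2\pi)^s}\int_{[-\pi,\pi]^s}\prod_i\varphi_{S_i}(\theta_i)\;e^{-\mathrm i\sum_i\theta_iG_i/p}\,d\theta .$$
By Lemma 1, limiting the integral to $|\theta_i|\le1/(dL)$ for all $i$ changes $\Psi$ by at most $2^{-d}$. In that range the exponent is a sum of $sL$ terms of modulus at most $1/(dL)$. Replacing the exponential by its Taylor polynomial of degree $d-1$ costs at most $1/d!$.

Thus, up to $O(2^{-d})$, $\Psi$ is a linear combination of functions that are bounded by $1$ and depend on at most $8d$ variables each. The moduli of the coefficients sum to at most $e$, and the combination does not depend on $b$.

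Consider one of these functions and condition on its variables as well. At most $9d<d^2$ variables are now fixed, so every coordinate of every vector $h$ retains a free share. These vectors are therefore uniform, mutually independent, and independent of the variables of $Y$. By Lemma 4, the conditional expectation of $\mathbf 1[Y=b/M]\prod_i\mathbf 1[F_i=0]$ is
$$p^{-s}\,\mathbb E\Big[\mathbf 1[Y=b/M]\prod_i\omega_i^b\Big]+O(s2^{-d}).$$
By Lemma 3, its two values differ by at most $d^{O(1)}2^{-d}$. Averaging and summing proves property 3. $\square$

### 3.4 Hiding the Classes from Every Kernel

Let $\Omega=(\mathbb F_p^2)^m$, with the uniform distribution. For $w=(\iota,u)\in\{1,2\}^m\times\mathbb F_p^m$ and $x\in\Omega$, put $x_w=(x_{r,\iota_r}+u_r)_{r\le m}$. Averages over $w$ are uniform. For a frequency $\zeta\in\mathbb F_p^m$, let $|\zeta|$ be its number of nonzero coordinates. Fourier coefficients are normalized as expectations.

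**Lemma 5.** *For $\psi:\mathbb F_p^m\to\mathbb R$ and any map $\Phi$ from $\Omega$ to a Hilbert space,*
$$\mathbb E_w\big\|\mathbb E_x\Phi(x)\psi(x_w)\big\|^2\le\max_\zeta\big(2^{-|\zeta|}|\hat\psi(\zeta)|^2\big)\cdot\mathbb E\|\Phi\|^2 .$$
*If $\mathbb E\Phi=0$, the frequency $\zeta=0$ may be omitted.*

*Proof.* Let $\zeta^\iota$ be the frequency on $\Omega$ with $\zeta_r$ in position $(r,\iota_r)$ and zeros elsewhere. By Parseval's identity in $u$, the left side equals
$$\sum_\zeta|\hat\psi(\zeta)|^2\,\mathbb E_\iota\|\hat\Phi(-\zeta^\iota)\|^2 .$$
A frequency on $\Omega$ equals $\zeta^\iota$ for at most one $\zeta$, and then for a fraction $2^{-|\zeta|}$ of all $\iota$. Parseval's identity for $\Phi$ completes the proof. $\square$

**Theorem 2.** *There are constants $c,C>0$ such that the following holds for all large $n$, with either choice of parameters:*
$$\text{(I)}\quad\alpha=e^{-C\log^4n},\ \ \delta=e^{-n^c};\qquad\qquad\text{(II)}\quad\alpha=\frac1n,\ \ \delta=\exp\!\big(-2^{c(\log n)^{1/4}}\big).$$
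*There are a set $X\subseteq\{0,1\}^n$ and a family of pairs $(A_w^+,A_w^-)$ of disjoint linearly separable classes, each of probability at least $\alpha$, such that for every feature map $\Phi$,*
$$\mathbb E_w\|\mu(A_w^+)-\mu(A_w^-)\|^2\le\delta^2\,\mathbb E_w\operatorname{Var}(A_w^+).\tag{7}$$
*Moreover, for every $f:X\to\mathbb R$,*
$$\mathbb E_w\big(\mathbb E_x\,f\cdot(\mathbf 1_{A_w^+}-\mathbf 1_{A_w^-})\big)^2\le\delta^2\,\mathbb Ef^2.\tag{8}$$

*Proof.* Embed $\Omega$ in a Boolean cube, using one coordinate for the indicator of each assignment to each set of at most $16$ of its $2m$ variables. The embedding is injective and has dimension $d^{O(1)}$. Let $X$ be its image, and put $A_w^\pm=\{x:x_w\in C^\pm\}$.

By property 1, each class is the set where an affine function of the new coordinates is below $1/2$. It is therefore linearly separable. Its probability is $\alpha_\pm=\Pr(C^\pm)$.

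By property 3, the Fourier coefficients of $\mathbf 1_{C^+}-\mathbf 1_{C^-}$ with $|\zeta|\le d$ are at most $d^{O(1)}2^{-d}$ in modulus. The others are at most $1$. Lemma 5 gives (8) with $2^{-d}$ in place of $\delta^2$.

For (7), translate $\Phi$ so that $\mathbb E\Phi=0$, which changes neither side. Put $\psi_\pm=\mathbf 1_{C^\pm}/\alpha_\pm$. Then $\mu(A_w^\pm)=\mathbb E_x\Phi(x)\psi_\pm(x_w)$ and $|\hat\psi_\pm|\le1$. Property 3 also bounds $|\alpha_+-\alpha_-|$. With property 2 this yields
$$|\hat\psi_+(\zeta)-\hat\psi_-(\zeta)|\le2^{-d+O(\log^4d)}\qquad(|\zeta|\le d).$$
Applying Lemma 5 to $\psi_+-\psi_-$ and to $\psi_+$, we get
$$\mathbb E_w\|\mu(A_w^+)-\mu(A_w^-)\|^2\le4\cdot2^{-d}\,\mathbb E\|\Phi\|^2,\qquad \mathbb E_w\|\mu(A_w^+)\|^2\le\tfrac12\mathbb E\|\Phi\|^2 .$$
For every $x$, the point $x_w$ is uniform, so $\mathbb E_w\psi_+(x_w)=1$. Hence
$$\mathbb E_w\operatorname{Var}(A_w^+)=\mathbb E\|\Phi\|^2-\mathbb E_w\|\mu(A_w^+)\|^2\ge\tfrac12\mathbb E\|\Phi\|^2 .$$
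This gives (7) with $8\cdot2^{-d}$ in place of $\delta^2$.

For a small constant $c'>0$, take $\log_2d=\lfloor c'\log n\rfloor$ in case (I) and $\log_2d=\lfloor c'(\log n)^{1/4}\rfloor$ in case (II). Pad the embedding with zeros to reach dimension $n$. $\square$

In case (I) the bound on $\delta$ is optimal up to the value of $c$. Indeed, mapping the points of $X$ to orthonormal vectors keeps the means of disjoint classes at distance at least $2^{-n/2}$. In case (II), $1/\delta$ eventually exceeds $\exp(\log^kn)$ for every fixed $k$.

### 3.5 Consequences for Learning

Let $X$, $\alpha$ and $\delta$ be as in Theorem 2. Every learner below knows $X$ exactly, may be randomized, and has unlimited computing power.

#### 3.5.1 Detection by a Kernel Mean

By (7), every kernel admits a pair with
$$\|\mu(A_w^+)-\mu(A_w^-)\|\le\delta\sqrt{\operatorname{Var}(A_w^+)}.$$
The mean of $l$ independent labeled examples has root-mean-square error $\sqrt{\operatorname{Var}(A_w^+)/l}$. So for all $l\le\delta^{-2}$, the mean of a disjoint class lies within the sampling error.

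The *precision* of a nonzero fuzzy set $h:X\to[0,1]$ for a class $A$ is $\mathbb E[h\mathbf 1_A]/\mathbb Eh$.

**Corollary 1.** *Let $\|\Phi\|\le1$. Suppose that, for every linearly separable $A$ with $P(A)\ge\alpha$, a procedure given any vector within distance $\tau$ of $\mu(A)$ achieves precision above $1/2$ with probability at least $2/3$. Then $\tau\le\sqrt3\,\delta$.*

*Proof.* Choose $w$ and the sign of the target at random. By (7) and Markov's inequality, the two means are within $\tau$ of each other except with probability $\delta^2/\tau^2$. When they are, supply $\mu(A_w^+)$ for either target. No output has precision above $1/2$ for two disjoint classes. The success probability is thus at most $\frac12+\frac{\delta^2}{2\tau^2}$. $\square$

The corollary covers the linear programs of [1] and any other way of decoding a mean known to within a tolerance. Some tolerance is essential to such a statement, since an exact sample mean in a rich feature space can encode the whole sample.

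#### 3.5.2 Non-Adaptive Statistical Queries

A statistical query is a function $f:X\times\{0,1\}\to[-1,1]$. It is answered by $\mathbb Ef(x,\mathbf 1_A(x))$, up to an additive tolerance $\tau$.

**Corollary 2.** *If $q$ non-adaptive queries of tolerance $\tau$ suffice to learn every halfspace on $X$ with error below $\alpha$, with probability at least $2/3$, then $q/\tau^2\ge\delta^{-2}/12$.*

*Proof.* Apply (8) to $f(x,1)-f(x,0)$. Except with probability $4q\delta^2/\tau^2$ over $w$, all exact answers for $A_w^+$ are valid answers for $A_w^-$. The two classes differ on a set of probability at least $2\alpha$, so no hypothesis has error below $\alpha$ for both. Hence $\frac23\le\frac12+2q\delta^2/\tau^2$. $\square$

#### 3.5.3 One Round of Private or Short Messages

Each of $l$ users holds an independent labeled example $(x,y)$ and sends one message from a finite alphabet. The channels may depend on $X$ and on public randomness.

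**Corollary 3.** *Suppose such a protocol learns every halfspace on $X$ with error below $\alpha$, with probability at least $2/3$. If the channels are $\varepsilon$-locally differentially private, then $l\ge\frac23e^{-\varepsilon}/\delta$. If the messages have $r$ bits, then $l\ge\frac232^{-r}/\delta$.*

*Proof.* For a channel $Q$, put $\Lambda=\sum_z\max_{x,y}Q(z\mid x,y)$. In the two cases $\Lambda\le e^\varepsilon$ and $\Lambda\le2^r$.

Apply (8) to $Q(z\mid x,1)-Q(z\mid x,0)$ and sum over $z$. On average over $w$, the laws of a message under $A_w^+$ and $A_w^-$ are at total variation distance at most $\delta\Lambda/2$. Given the public randomness, the messages are independent, so the distance between transcripts is at most the sum of these distances. Successful learning requires it to be at least $1/3$. $\square$

With adaptivity, $\operatorname{poly}(n/\alpha)$ statistical queries of inverse-polynomial tolerance suffice, as do $\operatorname{poly}(n/(\alpha\varepsilon))$ locally private users [15, 7]. For fixed $\varepsilon$, case (I) therefore separates quasi-polynomial from $\exp(n^{\Omega(1)})$ complexity. Case (II) separates polynomial from super-quasi-polynomial complexity. Both separations hold for halfspaces under a single known distribution.

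## 4 Conclusion

The exact mean identifies a linearly separable class, but this identification can be exponentially unstable in every feature space. Full knowledge of the unlabeled data does not remove the instability.

Our unlabeled set is exponentially large, and the probability of the classes tends to zero with the dimension. Two questions remain open: whether accuracy $\exp(-n^{\Omega(1)})$ is already necessary for classes of probability $1/\operatorname{poly}(n)$, and whether polynomial accuracy suffices for classes of constant probability and constant error.
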